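# Contextual Bandits Pay for Mutual Information Action by Action

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a per-round regret bound for stochastic multiarmed bandits with side information, with $N$ states and $K$ actions. The mutual information of a policy $\rho$ splits into contributions of single actions, $I_\rho(S;A)=\sum_a I_\rho(a)$. We give one algorithm whose policy, with high probability and at every round $t$, trails every policy $\rho$ by at most
$$\tilde O\Big(\Big(\sum\nolimits_a\sqrt{N I_\rho(a)}+\sqrt{K r_\rho}\Big)\Big/\sqrt t\Big),$$
where $r_\rho$ counts the informative actions. Compared with the bound of Seldin et al. (2011), the rate improves from $t^{-1/3}$ to $t^{-1/2}$, and $K$ no longer multiplies the information. The bound can be polynomially smaller than both the rate of optimally tuned exponential weights, with any prior, and the rate $\sqrt{r(N+K)/t}$ associated with $r$ useful actions. A lower bound shows that it is optimal, up to logarithmic factors, for every histogram of optimal actions. The algorithm needs no tuning and takes $O(K+\ln N)$ amortized time per round.

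## 1 Introduction

In a multiarmed bandit with side information, or contextual bandit, a learner sees a state, chooses an action, and observes the reward of that action only. An advertiser, for example, sees the town of a visitor and selects an advertisement. There may be many towns and many advertisements, and yet a good policy is often simple. One advertisement suits most towns, a few others suit most of the rest, and a long tail is needed only here and there. We ask what regret is attainable when the learner is told nothing about such structure.

Seldin et al. (2011) measured the complexity of a policy by the mutual information between states and actions. Their PAC-Bayesian analysis bounds the regret of a smoothed exponential policy at each round in terms of the information that this policy uses. Applied at all rounds, the bound decays as $t^{-1/3}$, and they asked for $t^{-1/2}$. Guarantees for every round are stronger than cumulative ones, and have since been studied as uniform last-iterate guarantees (Liu et al., 2024).

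For cumulative regret, exponential weights attain the square-root rate when the complexity of the comparator is known in advance (Auer et al., 2002, Beygelzimer et al., 2011). Attaining it for all complexities at once is the model selection problem of Foster et al. (2020). Marinov and Zimmert (2021) proved this impossible for general policy classes. Krishnamurthy et al. (2024) obtained it under realizability and further structural assumptions.

Another line of work saves on the number of actions. If the states form $r$ groups with identical reward vectors, the optimal regret over $T$ rounds is $\tilde\Theta(\sqrt{r(N+K)T})$ (Lee et al., 2023, Lu and Zhang, 2026). In meta-learning, where bandit tasks arrive one after another, regret has been related to the number of optimal actions (Azizi et al., 2022) and to the Tsallis entropy of their distribution (Osadchiy et al., 2022, Khodak et al., 2023).

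We show that the total information and the number of useful actions both give upper bounds on a finer quantity, which determines the minimax regret. It is obtained by taking the square root of the information separately for each action. A single algorithm attains it at every round and against every comparator. We assume nothing about the state distribution, the gaps, or similarity between states.

Section 2 fixes notation and Section 3 states the results and the algorithm. Section 4 evaluates the bounds on examples, Section 5 contains the main proof, and Section 6 discusses what remains open. Two further proofs are in the supplementary material at the end.

## 2 Definitions

The states are $\mathcal S=\{1,\dots,N\}$, numbered arbitrarily, and $\mathcal A$ is a set of $K\ge2$ actions. Before round $t$ the learner selects a policy $\pi_t(a|s)$, using its history and its own randomness. A state $S_t$ is drawn independently from an unknown distribution $p$, and the learner plays $A_t\sim\pi_t(\cdot|S_t)$. It receives a reward in $[0,1]$, drawn from a fixed distribution that depends on $(A_t,S_t)$ and has mean $R(A_t,S_t)$.

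For a policy $\rho$ and a set of states $v$, let
$$R_v(\rho)=\sum_{s\in v}p(s)\sum_a\rho(a|s)R(a,s),\qquad R(\rho)=R_{\mathcal S}(\rho).$$
A *hypothesis* is a deterministic policy $h:\mathcal S\to\mathcal A$, and an action is identified with a constant hypothesis. Let $h^*$ choose a best action in every state. The regret of $\rho$ is $\Delta(\rho)=R(h^*)-R(\rho)$.

As in Seldin et al. (2011), information is measured under the uniform distribution on states. Let $\bar\rho(a)=\frac1N\sum_s\rho(a|s)$ and
$$I_\rho(a)=\frac1N\sum_s\rho(a|s)\ln\frac{\rho(a|s)}{\bar\rho(a)},\qquad I_\rho(S;A)=\sum_aI_\rho(a).$$
Each $I_\rho(a)$ is nonnegative by Jensen's inequality. Our complexity measure is
$$\Phi(\rho)=\sum_a\sqrt{NI_\rho(a)}+\sqrt{Kr_\rho},\qquad r_\rho=1+\sum_a\min\{1,NI_\rho(a)\}.\tag{1}$$

Let $n_h(a)$ be the number of states in which $h$ plays $a$, so that $NI_h(a)=n_h(a)\ln(N/n_h(a))$. The *profile* of $h$ is the list $n_1\ge\dots\ge n_r\ge1$ of its nonzero counts.

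The proof uses one more measure. A *run* of $h$ is a maximal interval of consecutive states on which $h$ is constant. Let $k_h(a)$ be the number of runs with action $a$, and let
$$\Psi(h)=\sum_a\sqrt{k_h(a)}+\sqrt{K|h(\mathcal S)|}.$$

Finally, let $\mathcal P_1=\{\mathcal S\}$. Obtain the partition $\mathcal P_{q+1}$ from $\mathcal P_q$ by splitting every interval with more than one state into two intervals, as evenly as possible. For $D=1+\lceil\log_2N\rceil$, the partition $\mathcal P_D$ consists of singletons. Members of a partition are called *cells*.

We write $L_t=\ln(2NKt/\delta)$, $H_K=\sum_{j=1}^K1/j$ and $x_+=\max\{x,0\}$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

## 3 Main Results

The main result compares the policy played at each round with all policies at once.

**Theorem 1.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies, simultaneously for all rounds $t$ and all policies $\rho$,*
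$$\Delta(\pi_t)\le\Delta(\rho)+CL_t^7\,\frac{\sum_a\sqrt{NI_\rho(a)}+\sqrt{Kr_\rho}}{\sqrt t}.\tag{2}$$

Summing over rounds gives cumulative regret $\tilde O(\Phi(\rho)\sqrt T)$ relative to every $\rho$.

The algorithm maintains an incumbent hypothesis $f$ and tests replacements for it on cells. To *probe* a pair $(v,a)$ at a state $s\in v$, it tosses a fair coin. On heads it plays $a$ and records twice the reward. On tails it plays $f(s)$ and records minus twice the reward. The record lies in $[-2,2]$, and its mean given that the state lies in $v$ is the *advantage*
$$d(v,a)=\frac{R_v(a)-R_v(f)}{p(v)}.$$

---

**Algorithm 1.** Input: $N,K,\delta$. The absolute constant $C_0$ is sufficiently large.

Let $f$ be any constant hypothesis. In **epoch** $i=1,2,\dots$, set $m=2^i$ and $\ell=\lceil C_0\ln(2mNK/\delta)\rceil$, and call Improve$(\mathcal P_q)$ for $q=1,\dots,D$ in this order.

**Improve$(\mathcal P)$.** Play $f$ for $m$ rounds and let $\hat p(v)$ be the observed frequency of each $v\in\mathcal P$. Set $\kappa=m/\ell^2$, $\varepsilon=\sqrt{K/\kappa}$, and $G(a)=0$ for all $a$. The *wealth* $W$ always denotes the current value of $\varepsilon+\sum_aG(a)$. Run $\ell$ cycles.

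**Cycle.** Draw a uniformly random bijection $\sigma:\mathcal A\to\{1,\dots,K\}$. Fix the *endowments* $e(a)=W/(H_K\sigma(a))$ for this cycle. Run $\ell$ phases.

**Phase.**

1. Set the *budgets* $b(a)=e(a)+G(a)$. Declare every pair $(v,a)\in\mathcal P\times\mathcal A$ open, set $Y(v,a)=0$, and draw independent uniform variables $U(v,a)\in[0,1]$.
2. In **stage** $j=1,\dots,\ell$, with precision $g=2^{-j}$, do the following.
   - Close every pair that violates one of
   $$U(v,a)\le\kappa b(a)\hat p(v)g,\qquad\kappa\hat p(v)g^2\ge1,\qquad g\ge W/12.\tag{3}$$
   - Play $m$ rounds. When the state lies in $v$, probe at most one open pair $(v,a)$, selecting each with probability $u(v)=4/(\ell\kappa\hat p(v)g^2)$. With the remaining probability play $f$.
   - For each open pair, let $\hat d$ be the mean of its first $\ell/g^2$ records in this stage. If $\hat d\ge2g$, *accept* the pair: set $Y(v,a)=\hat p(v)g$ and close it. If $\hat d\le-2g$, close it.
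3. For each cell $v$ with an accepted pair, take $a$ maximizing $Y(v,a)$, set $f=a$ on $v$, and add $Y(v,a)$ to $G(a)$.

*Exceptions.* If the probing probabilities in a cell sum to more than one, all its pairs are closed before the rounds are played. A pair that collects too few records is closed without acceptance.

---

Let $f$ be the incumbent at the start of the epoch containing round $t$. Let $h$ be a random hypothesis with $\mathbb P(h(s)=a)=\rho(a|s)$ for all $s,a$. Then
$$\Delta(\pi_t)-\Delta(\rho)=\mathbb E_h[R(h)-R(f)]+[R(f)-R(\pi_t)].\tag{4}$$
Since $\Phi(\rho)\ge\sqrt K$, Theorem 1 follows by substituting the next two statements into (4).

**Theorem 2.** *With probability at least $1-\delta$, for all rounds $t$ and all hypotheses $h$, with $f$ as above,*
$$R(h)-R(f)\le CL_t^5\frac{\Psi(h)}{\sqrt t},\qquad R(f)-R(\pi_t)\le CL_t^3\sqrt{\frac Kt}.$$

**Lemma 1.** *For every policy $\rho$ there is a random hypothesis $h$ with $\mathbb P(h(s)=a)=\rho(a|s)$ for all $s,a$, and*
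$$\mathbb E\Psi(h)\le C(\ln2N)^{3/2}\Phi(\rho).$$

The dependence on $\Phi(h^*)$ is necessary for each profile, even if the learner knows the profile.

**Theorem 3.** *Fix a profile $n_1\ge\dots\ge n_r\ge1$ with sum $N$ and $r\le K$, and let*
$$Q=\max\Big\{\sqrt{Kr},\ \max_{2\le j\le r}j\sqrt{n_j}\Big\}.$$
*For every algorithm and every $T\ge Q^2$, there is a problem with Bernoulli rewards whose optimal hypothesis $h^*$ has this profile and on which*
$$\mathbb E\sum_{t=1}^T\Delta(\pi_t)\ge\frac{Q\sqrt T}{46}.$$
*Moreover, $c\,\Phi(h^*)/(\ln2N)^{3/2}\le Q\le3\Phi(h^*)$.*

Section 5 proves Theorem 2. Lemma 1 and Theorem 3 are proved in the supplementary material.

**Comments on Theorem 1.** If $\rho$ uses $r$ actions, then $r_\rho\le1+\min\{r,NI_\rho(S;A)\}$. The Cauchy–Schwarz inequality turns (2) into
$$\Delta(\pi_t)\le\Delta(\rho)+CL_t^7\sqrt{\frac{\min\{r(NI_\rho(S;A)+K),\ K(NI_\rho(S;A)+1)\}}{t}}.\tag{5}$$
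For comparison, the bound of Seldin et al. (2011, Theorem 1) is, up to logarithms,
$$\sqrt{\frac{NI_{\rho_t^{exp}}(S;A)+K}{t\,\varepsilon_t}}+\frac1{\gamma_t}+K\varepsilon_{t+1}.$$
Here $\rho_t^{exp}$ is their exponential policy, $\gamma_t$ is its learning rate, and $\varepsilon_t\le1/K$ is the exploration floor. They conjectured that a finer variance analysis would replace $1/\varepsilon_t$ by $K$. Already in the weakened form (5), our algorithm replaces it by $r\le K$ and has no smoothing term.

The comparator in (2) may depend on the data, so $\rho_t^{exp}$ is one admissible choice. The choice $\rho=h^*$ gives a guarantee in terms of the problem alone. Because $\Delta(\rho)$ has coefficient one, the algorithm also competes with simple policies that are far from optimal.

**Comments on Algorithm 1.** Exploration is paid for by improvements that have already been made. The following informal calculation explains the form of (1).

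Suppose that action $a$ can gain $X$ in total, spread evenly over $k$ cells. With budget $b$, one phase finds about $\kappa bX$ of these cells and earns about $\kappa bX^2/k$. The budget therefore grows geometrically as long as $X\gg\sqrt{k/\kappa}$, and each action leaves behind a loss of about $\sqrt{k/\kappa}$. Growth starts only if $b\gtrsim1/(\kappa X)$. The uneven random endowments provide this start, and they account for the term $\sqrt{Kr_\rho}$.

Several ingredients have precedents.

- Lee et al. (2023) test randomly assigned actions in each state at several precisions. Lu and Zhang (2026) control the cost of exploration with a baseline policy and early stopping. The test itself is standard elimination (Even-Dar et al., 2006).
- For switching regret, Zhang (2026) looks for local improvements on dyadic intervals, with rates randomized by a uniform variable, and uses the accumulated credit to pay for a larger learning rate. This is the closest precedent for our adaptation mechanism.
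- Spending earlier gains on further trials also appears in alpha-investing (Foster and Stine, 2008) and conservative bandits (Wu et al., 2016). The price of favoring some actions over others was determined by Lattimore (2015).

What we add is a separate account for each action, a shared endowment, and a growth argument at both of these levels.

**Comparison with state-of-the-art.** The following earlier bounds concern cumulative regret.

- Running a minimax bandit algorithm in each state gives $O(\sqrt{NKT})$ (Audibert and Bubeck, 2009).
- EXP4 (Auer et al., 2002), with the prior used by Seldin et al. (2011) and tuned to a known information level $I$, gives $\tilde O(\sqrt{K(NI+K)T})$.
- Without such knowledge, the general method of Marinov and Zimmert (2021) can keep $\tilde O(\sqrt{KT})$ against constant policies. Its bound for richer classes is then linear in their complexity.
- Lu and Zhang (2026) obtain $\tilde O(\sqrt{r(N+K)T})$ when the states form $r$ groups with identical rewards. In that case $h^*$ can be chosen to use at most $r$ actions.

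In the present model, (5) implies each of these bounds up to logarithmic factors, at every round and without prior knowledge. The full bound (2) can be smaller than all of them by a factor of $\sqrt K$, up to logarithms.

## 4 Examples

We take $N=K^3$ and $\rho=h^*$, and compare three rates of the form $\sqrt{B/t}$. The table gives $B$ up to logarithmic factors, so that reaching regret $\alpha$ takes about $B/\alpha^2$ rounds. The entries are calculated from the formulas, with $r$ the number of actions that $h^*$ uses.

| Profile of $h^*$ | $K(NI_{h^*}(S;A)+1)$ | $r(N+K)$ | $\Phi(h^*)^2$ |
|---|---|---|---|
| One action | $K$ | $K^3$ | $K$ |
| Two equally frequent actions | $K^4$ | $K^3$ | $K^3$ |
| Two actions, $n_2=K$ | $K^2$ | $K^3$ | $K$ |
| $n_j\asymp N/j^2$ for $1\le j\le K$ | $K^4$ | $K^4$ | $K^3$ |
| $n_j=\lceil K^2/j^2\rceil$ for $2\le j\le K$ | $K^3$ | $K^4$ | $K^2$ |
| $K$ equally frequent actions | $K^4$ | $K^4$ | $K^4$ |

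By Theorem 3, the last column is optimal in every row. In rows three to five it improves on both other columns by a factor of $K$. In rows four and five every action is optimal somewhere, so even (5) misses the improvement.

Changing the prior would not help the total-information column. A profile is shared by at least $\prod_{j\ge2}\binom{2n_j}{n_j}\ge2^{N-n_1}$ hypotheses. Under any prior $\mu$, one of them has $\ln(1/\mu(h))\ge(N-n_1)\ln2$, while $NI_h(S;A)\le(N-n_1)(1+\ln N)$. Hence no bound of the form $\sqrt{K(\mathrm{KL}(\rho\|\mu)+1)/t}$ improves on that column by more than logarithms, uniformly over a profile.

## 5 Proof of Theorem 2

The proof rests on a guarantee for one call of Improve.

**Theorem 4.** *Consider a call Improve$(\mathcal P)$ that starts from $f^{\rm in}$ and ends with $f^{\rm out}$. Before the call, fix a set of cells $V\subseteq\mathcal P$ and a label $a_v\in\mathcal A$ for each $v\in V$. Let $k(a)$ be the number of cells labeled $a$, and let $r$ be the number of labels used. With probability at least $1-\delta/(mN)$:*

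*(a) every policy $\pi$ played during the call has $R(\pi)\ge R(f^{\rm in})-\ell\sqrt{K/m}$;*

*(b) $R_v(f^{\rm out})\ge R_v(f^{\rm in})$ for every $v\in\mathcal P$;*

*(c)*
$$\sum_{v\in V}\big(R_v(a_v)-R_v(f^{\rm out})\big)\le R(f^{\rm out})-R(f^{\rm in})+\frac{C\ell^2}{\sqrt m}\Big(\sum_a\sqrt{k(a)}+\sqrt{Kr}\Big).$$

**From Theorem 4 to Theorem 2.** Fix a hypothesis $h$. Let $V_q$ consist of the cells of $\mathcal P_q$ on which $h$ is constant and, if $q>1$, on whose parent in $\mathcal P_{q-1}$ it is not. Label them by $h$. Together, $V_1,\dots,V_D$ partition $\mathcal S$.

A run contains at most two cells of $V_q$. Indeed, if it contained three, it would also contain the parent of the middle one. Thus $V_q$ has at most $2k_h(a)$ cells labeled $a$.

Let $f_i$ be the incumbent after epoch $i$, with $f_0$ the initial one, and let $\ell_i$ be the value of $\ell$ for $m=2^i$. Apply Theorem 4 to call $q$ of epoch $i$ with $V=V_q$. The later calls of the epoch use finer partitions, so by (b) they do not decrease $R_v(f)$ for $v\in V_q$. Summing (c) over the $D\le\ell_i$ calls gives
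$$R(h)-R(f_i)\le R(f_i)-R(f_{i-1})+\eta_i\Psi(h),\qquad\eta_i=C_1\ell_i^32^{-i/2},$$
with an absolute constant $C_1\ge1$. Equivalently,
$$R(h)-R(f_i)\le\tfrac12\big(R(h)-R(f_{i-1})\big)+\tfrac12\eta_i\Psi(h).\tag{6}$$

In epoch $i$ we use this for one nonrandom hypothesis only, namely a maximizer $h_i$ of $R(h)-2\eta_i\Psi(h)$. Since $D\le N$, all these applications of Theorem 4 succeed with probability at least $1-\sum_i\delta2^{-i}=1-\delta$. On this event we claim that
$$R(f_i)\ge\max_h\{R(h)-2\eta_i\Psi(h)\}\quad\text{for all }i\ge0.\tag{7}$$
For $i=0$ the right side is negative. Assume (7) for $i-1$. Since $\eta_{i-1}\le\sqrt2\eta_i$, inequality (6) gives
$$R(h_i)-R(f_i)\le(\sqrt2+\tfrac12)\eta_i\Psi(h_i)\le2\eta_i\Psi(h_i),$$
which is (7) for $i$.

A call lasts $m(1+\ell^3)$ rounds, so a round $t$ in epoch $i$ satisfies $m/2\le t\le4m\ell^4$. Hence $\ell\le CL_t$ and $m^{-1/2}\le2\ell^2/\sqrt t$. The first claim of Theorem 2 now follows from (7) for $i-1$. The second follows from (a) and (b). ∎

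The rest of the section proves Theorem 4. We use two forms of the Chernoff bound. A sum of independent variables in $[0,w]$ whose mean is at most $\mu$ reaches $2\mu$ with probability at most $e^{-\mu/(3w)}$. A binomial variable with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$. The constants $C,c$ below do not depend on $C_0$.

**The ideal run.** Apply these bounds separately to cells with $p(v)\ge\ell/(2m)$ and to the other cells. Except with probability $2Ne^{-\ell/16}$,
$$p(v)/2\le\hat p(v)\le2p(v)\quad\text{whenever }\max\{p(v),\hat p(v)\}\ge\ell/m.\tag{8}$$
We condition on a vector $\hat p$ satisfying (8). Every pair that passes (3) has $\hat p(v)\ge1/\kappa\ge\ell/m$, so (8) applies to its cell.

The choice of a probe depends on the state only through its cell. We may therefore generate the game as follows. In each phase, give every pair, for every stage, an independent infinite list of i.i.d. probe outcomes (state in the cell, coin, and reward). In each round, draw the cell and then the choice of probe. If a pair is probed, reveal the next entry of its list.

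The *ideal run* uses the same variables $\sigma$ and $U$ and the same lists, with two changes. It never applies the exceptions. It also computes $\hat d$ from the first $\ell/g^2$ entries of the list, whether or not they were revealed, and clips the result to $[d(v,a)-g,\,d(v,a)+g]$.

The quantities $f$, $b$ and $W$ are fixed during the stages of a phase. Thus, in the ideal run, *the variables $Y(v,a)$ of a phase are independent given the past*: each depends only on its own $U(v,a)$ and its own lists.

A pair that is open at precision $g$ has $|d(v,a)|\le6g$. This is trivial in the first stage, and later it holds because the pair survived the test at precision $2g$. A pair accepted at precision $g$ therefore has $g\le d(v,a)\le6g$, and by (8),
$$Y(v,a)/2\le R_v(a)-R_v(f)\le12\,Y(v,a).\tag{9}$$
It follows that no $R_v(f)$ ever decreases. Also, when $W$ grows by $w$, $R(f)$ grows by between $w/2$ and $12w$. In particular,
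$$W/2\le\varepsilon/2+R(f)-R(f^{\rm in}).\tag{10}$$

We will also use $\sum_ab(a)\le2W$. The wealth and all budgets stay in $[\varepsilon/K^2,\,2(\varepsilon+2)]$. Since $\varepsilon\ge m^{-1/2}$, none of them can grow by a factor larger than $6K^2\sqrt m$.

**Lemma 2.** *Except with probability $C\ell^3NKe^{-c\ell}$, the real and ideal runs coincide, and every policy $\pi$ played has $R(\pi)\ge R(f^{\rm in})-\varepsilon/2$.*

*Proof.* There are $\ell^3$ stages. We bound four kinds of failure in each.

*Clipping.* By Hoeffding's inequality, a given estimate is changed by clipping with probability at most $2e^{-\ell/8}$.

*Overload.* Given the past at the start of the phase, pairs satisfy (3) independently, with probabilities at most $\kappa b(a)\hat p(v)g$. All open pairs are among them. In a fixed cell, each such pair has $u(v)\le4/\ell$. The sum of these probing probabilities is zero if $g<W/12$, and otherwise has mean at most
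$$\frac{4\sum_ab(a)}{\ell g}\le\frac{96}{\ell}\le\frac12.$$
It exceeds one with probability at most $e^{-\ell/24}$.

*Too few records.* If the runs agree so far and there is no overload, the number of records of an open pair is binomial with mean $mp(v)u(v)\ge2\ell/g^2$. It falls short with probability at most $e^{-\ell/4}$.

*Cost.* The policy $\pi$ of the stage satisfies
$$R(f)-R(\pi)=-\tfrac12\sum_{(v,a)\text{ open}}p(v)u(v)d(v,a)\le\sum_{(v,a)\text{ satisfying (3)}}\frac{12\,p(v)}{\ell\kappa\hat p(v)g}.$$
By (3), (8) and $\kappa W^2\ge1$, each term on the right is at most $288/(\ell\kappa W)\le288W/\ell$. The mean of the sum is at most $\frac{12}{\ell}\sum_ab(a)\le W/4$. So the sum is at most $W/2$, except with probability $e^{-c\ell}$. In that case (10) gives $R(\pi)\ge R(f^{\rm in})-\varepsilon/2$.

A union bound completes the proof. ∎

Lemma 2 and (9) give (a) and (b). It remains to prove (c) for the ideal run, and we may assume that $V$ is nonempty. We need two elementary lemmas, each of which is used once for cells and once for actions.

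**Lemma 3.** *Let $x_i$ be at most $k$ nonnegative numbers with sum $X$, let $E_i$ be events, and put $F=\sum_ix_i\mathbb I_{E_i}$.*

*(i) If every $\mathbb P(E_i)\ge1/2$, then $\mathbb P(F\ge X/4)\ge1/3$.*

*(ii) Suppose that $\mathbb P(E_i)\ge\min\{1/2,\beta x_i\}$, that $\beta X\ge4$, and that $\mathbb P(E_i\cap E_j)\le\mathbb P(E_i)\mathbb P(E_j)$ for $i\ne j$. Then with probability at least $1/8$,*
$$F\ge\tfrac1{16}\min\{X,\ \beta X^2/k\}.$$

*Proof.* Part (i) is Markov's inequality for $X-F$.

For (ii), if the indices with $\beta x_i\ge1/2$ carry weight at least $X/4$, apply (i) to them. Otherwise the indices with $X/(2k)\le x_i<1/(2\beta)$ carry weight at least $X/4$. The number of their events that occur has mean $\mu\ge\beta X/4\ge1$ and second moment at most $\mu^2+\mu\le2\mu^2$. By the Paley–Zygmund inequality it is at least $\mu/2$ with probability at least $1/8$. In that case $F\ge(\beta X/8)\cdot X/(2k)$. ∎

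**Lemma 4.** *Let $(X_j,b_j)_{j=0}^{\ell}$ be an adapted process, with $X_j\in[0,1]$ nonincreasing, $b_j>0$ nondecreasing, and $b_\ell\le6K^2\sqrt m\,b_0$. Let $\theta\ge m^{-1/2}$. Suppose that whenever $X_j>\theta$, the event*
$$X_{j+1}\le(1-\tfrac1{768})X_j\quad\text{or}\quad b_{j+1}\ge2b_j$$
*has conditional probability at least $1/16$. Then $\mathbb P(X_\ell>\theta)\le e^{-\ell/512}$.*

*Proof.* Call step $j$ good if $X_j\le\theta$ or the displayed event occurs. By the Azuma–Hoeffding inequality there are at least $\ell/32$ good steps, except with probability $e^{-\ell/512}$. If $X_\ell>\theta$, every good step contracts $X$ or doubles $b$. There are then at most $384\ln m+\log_2(6K^2\sqrt m)$ good steps, which is less than $\ell/32$ for large $C_0$. ∎

**Progress of one action.** For $v\in V$ define the *residual*
$$y_v=\Big(R_v(a_v)-R_v(f)-\tfrac12p(v)W-9\sqrt{p(v)/\kappa}\Big)_+,\qquad X(a)=\sum_{v\in V:\,a_v=a}y_v.$$
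Since $R_v(f)$ and $W$ never decrease, the residuals never increase. Their sum is at most one.

**Lemma 5.** *Fix a label $a$ that is used. Conditionally on the past and on the endowments of a cycle, with probability at least $1-e^{-\ell/512}$ the cycle ends with*
$$X(a)\le200\max\Big\{\sqrt{\frac{k(a)}\kappa},\ \frac1{\kappa e(a)}\Big\}.\tag{11}$$

*Proof.* We apply Lemma 4 to $X=X(a)$ and $b=e(a)+G(a)$, with phases as steps. Condition on the start of a phase at which (11) fails.

Consider a cell $v$ labeled $a$ with $y_v>0$. Its advantage $d=d(v,a)$ satisfies
$$1\ge d>W/2+9/\sqrt{\kappa p(v)}.$$
In particular $p(v)\ge81/\kappa$, so (8) applies. Let $g$ be the power of $1/2$ in $(d/6,d/3]$. Then $g\ge W/12$ and $\kappa\hat p(v)g^2\ge81/72\ge1$. The latter implies $g\ge m^{-1/2}\ge2^{-\ell}$, so $g$ is the precision of some stage.

Suppose that $U(v,a)\le\kappa b\hat p(v)g$. Then the pair passes (3) at this stage and at all earlier ones. It is never closed for a negative estimate, because $d>0$. It is accepted at this stage at the latest, because $d\ge3g$. Since $\hat p(v)g\ge p(v)d/12\ge y_v/12$, we obtain
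$$\mathbb P\big(Y(v,a)\ge y_v/12\big)\ge\min\{1,\kappa by_v/12\}.\tag{12}$$

Another action may still win the cell. Whichever action wins, (9) shows that $y_v$ falls by at least $y_v/24$ if $\max_{a'}Y(v,a')\ge y_v/12$. Call $v$ *contested* if
$$\mathbb P\Big(\max_{a'\ne a}Y(v,a')\ge y_v/12\Big)\ge1/2.$$
If the contested cells carry at least half of $X$, then by Lemma 3(i), $X$ falls by at least $X/192$ with probability at least $1/3$.

Otherwise the uncontested cells carry at least half of $X$. For these cells, the events
$$E_v=\Big\{Y(v,a)\ge y_v/12>\max_{a'\ne a}Y(v,a')\Big\}$$
are independent. By (12) and independence across actions, $\mathbb P(E_v)\ge\min\{1/2,\beta y_v\}$ with $\beta=\kappa b/24$. Since (11) fails and $b\ge e(a)$, we have $\beta X/2\ge4$ and $\kappa X^2\ge40000\,k(a)$. By Lemma 3(ii), with probability at least $1/8$,
$$F=\sum_vy_v\mathbb I_{E_v}\ge\min\Big\{\frac X{32},\ \frac{\kappa bX^2}{1536\,k(a)}\Big\}\ge\min\Big\{\frac X{32},\ 12b\Big\}.$$
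On $E_v$ the cell is credited to $a$. Thus $X$ falls by at least $F/24$ and $G(a)$ grows by at least $F/12$. Either $X$ falls by at least $X/768$ or $b$ at least doubles, as Lemma 4 requires. ∎

**Progress of all actions.** Let $z(a)=X(a)$ if $X(a)>800\sqrt{k(a)/\kappa}$, and let $z(a)=0$ otherwise. Each $z(a)$ is nonincreasing. Put $Z=\sum_az(a)$.

**Lemma 6.** *With probability at least $1-e^{-\ell/512}$, the ideal run ends with $Z\le\theta$, where $\theta=3200H_K\sqrt{Kr/\kappa}$.*

*Proof.* We apply Lemma 4 to $Z$ and $W$, with cycles as steps. Condition on the start of a cycle with $Z>\theta$, before $\sigma$ is drawn. Call $a$ *funded* if $z(a)>0$ and $e(a)\ge400/(\kappa z(a))$. The second condition reads
$$\sigma(a)\le\xi(a):=\frac{\kappa Wz(a)}{400H_K}.$$
If $z(a)>0$, then $W\ge\sqrt{K/\kappa}$ gives $\xi(a)\ge2\sqrt K/H_K\ge1$, and so $\lfloor\xi(a)\rfloor\ge\xi(a)/2$. Hence $a$ is funded with probability at least $\min\{1,\beta z(a)\}$, where $\beta=\kappa W/(800KH_K)$.

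For distinct actions and integers $1\le j\le j'\le K$,
$$\mathbb P\big(\sigma(a)\le j,\ \sigma(a')\le j'\big)=\frac{j(j'-1)}{K(K-1)}\le\frac{jj'}{K^2}.$$
Also $\beta Z\ge4$. By Lemma 3(ii), with probability at least $1/8$,
$$F=\sum_{a\text{ funded}}z(a)\ge\min\Big\{\frac Z{16},\ \frac{\beta Z^2}{16r}\Big\}\ge\min\Big\{\frac Z{16},\ 26W\Big\}.$$

With probability at least $1/8-Ke^{-\ell/512}\ge1/16$, this holds and the cycle also ends with (11) for all labels. Then $X(a)$ is at least halved for every funded action. So both $Z$ and $\sum_vy_v$ fall by at least $F/2$.

If $W$ grows by $w$ during the cycle, then by (9) the sum $\sum_vy_v$ falls by at most $12w+w/2\le13w$. Thus $w\ge F/26$. Either $Z$ falls by at least $Z/32$ or $W$ at least doubles. ∎

**Proof of Theorem 4(c).** At the end of the ideal run, the definition of the residuals and the Cauchy–Schwarz inequality give
$$\sum_{v\in V}\big(R_v(a_v)-R_v(f^{\rm out})\big)\le Z+800\sum_a\sqrt{\frac{k(a)}\kappa}+\frac W2+9\sqrt{\frac{|V|}\kappa}.$$
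Bound $Z$ by Lemma 6 and $W/2$ by (10). Then use $\sqrt{|V|}\le\sum_a\sqrt{k(a)}$, $H_K\le\ell$ and $\kappa=m/\ell^2$. This yields (c).

The failure probabilities of (8), Lemma 2 and Lemma 6 add up to at most $C\ell^3NKe^{-c\ell}$. This is at most $\delta/(mN)$ for large $C_0$. ∎

## 6 Discussion

Theorems 1 and 3 determine, up to logarithmic factors, the minimax regret for every profile of the optimal hypothesis. Neither ignorance of the profile nor the demand for a guarantee at every round costs more than logarithms. Theorem 2 gives more when the numbering of the states is meaningful. If the towns of each country are numbered consecutively, a hypothesis that depends only on the country has at most one run per country, and the number of towns enters only through $L_t$.

The result has three limitations. First, the constants and the power of the logarithm are large, so where $\Phi$ offers no polynomial saving, earlier cumulative bounds are better by logarithmic factors. Second, the lower bound concerns deterministic comparators, and $\Phi(\rho)$ may be loose for some randomized policies. Third, we analyze a new algorithm, which does not settle whether the smoothed exponential policy of Seldin et al. (2011) itself attains the rate $t^{-1/2}$.

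## Supplementary Material

### A Proof of Lemma 1

We use the Poisson functional representation of Li and El Gamal (2018). Discard the actions with $\bar\rho(a)=0$. Put $\lambda_s(a)=\rho(a|s)/\bar\rho(a)$ and $\psi(\lambda)=\lambda\ln\lambda-\lambda+1$. Then
$$NI_\rho(a)=\bar\rho(a)\sum_s\psi(\lambda_s(a)).$$
Since $\psi(1)=\psi'(1)=0$ and $\psi''(\lambda)=1/\lambda$, we have $\psi(\lambda)\ge(\lambda-1)^2/(2\max\{1,\lambda\})$. With the convention $(1-1/0)_+=0$, this gives
$$(1-\lambda)_+^2+(1-1/\lambda)_+^2\le2\psi(\lambda),\qquad\text{and}\qquad\lambda\le8\psi(\lambda)\ \text{ for }\lambda>2.\tag{13}$$

Let $\tau_1<\tau_2<\dots$ be the arrivals of a Poisson process of rate one, with independent marks $a_i\sim\bar\rho$. Let $i(s)$ minimize $\tau_i/\lambda_s(a_i)$, let $\theta_s$ be the minimum, and set $h(s)=a_{i(s)}$. The minima over the arrivals with each mark $a$ are independent exponential variables with rates $\rho(a|s)$. Hence $h(s)\sim\rho(\cdot|s)$, and $\theta_s$ is exponential with rate one.

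Let $J=\lceil8\ln2N\rceil$. Every state with $h(s)\ne a_1$ belongs to at least one of the following three classes.

*States with $\lambda_s(h(s))>2$.* By (13), the expected number of these with $h(s)=a$ is at most $8NI_\rho(a)$.

*States with $\lambda_s(h(s))\le2$ and $i(s)>J$.* Such a state has $\tau_J\le2\theta_s$. This has probability at most
$$\mathbb P(\tau_J\le J/2)+\mathbb P(\theta_s\ge J/4)\le e^{J/2}2^{-J}+e^{-J/4}\le2e^{-J/8}\le1/N.$$
So the expected number of these states is at most one.

*States with $i(s)=i$ for some $2\le i\le J$.* Fix $i$. The variable $U=1-\tau_1/\tau_2$ is uniform on $[0,1]$ and independent of the marks. If $i(s)=i$, then $\lambda_s(a_1)/\lambda_s(a_i)\le\tau_1/\tau_i\le1-U$. Since $1-xy\le(1-x)_++(1-y)_+$ for $x,y\ge0$, it follows that
$$w_s:=(1-\lambda_s(a_1))_++(1-1/\lambda_s(a_i))_+\ge U.$$
By (13), $\mathbb E\sum_sw_s^2\le4NI_\rho(S;A)$. Let $M(u)=|\{s:w_s\ge u\}|$, so that $\int_0^1uM(u)\,du\le\frac12\sum_sw_s^2$. Splitting the next integral at $N^{-1/2}$ and applying the Cauchy–Schwarz inequality gives
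$$\int_0^1\sqrt{M(u)}\,du\le1+\Big(\int_{N^{-1/2}}^1\frac{du}u\int_0^1uM(u)\,du\Big)^{1/2}\le1+\Big(\frac{\ln N}4\sum_sw_s^2\Big)^{1/2}.$$
Therefore $\mathbb E\sqrt{|\{s:i(s)=i\}|}\le1+\sqrt{NI_\rho(S;A)\ln N}$. All these states receive the same action $a_i$.

Combining the three classes by subadditivity of the square root and Jensen's inequality,
$$\mathbb E\sum_{a\ne a_1}\sqrt{n_h(a)}\le\sum_a\sqrt{8NI_\rho(a)}+1+J\Big(1+\sqrt{NI_\rho(S;A)\ln N}\Big),$$
$$\mathbb E|h(\mathcal S)|\le J+1+\sum_a\min\{1,8NI_\rho(a)\}\le(J+8)r_\rho.$$

Finally, $k_h(a)\le n_h(a)$ for all $a$, and $k_h(a_1)\le1+\sum_{a\ne a_1}n_h(a)$. Hence
$$\sum_a\sqrt{k_h(a)}\le1+2\sum_{a\ne a_1}\sqrt{n_h(a)}.$$
The lemma follows from $\sqrt{NI_\rho(S;A)}\le\sum_a\sqrt{NI_\rho(a)}$, from $\Phi(\rho)\ge1$, and from Jensen's inequality for $\sqrt{K|h(\mathcal S)|}$. ∎

### B Proof of Theorem 3

We apply the change-of-measure argument of Auer et al. (2002) in each state, under a prior that respects the profile.

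**A family of problems.** Take $k\ge2$ actions, an integer $\nu\ge1$, and $M\le\lceil k\nu/2\rceil$ states, with $kM\le T$. Let $p$ be uniform on these $M$ states. Draw $h$ uniformly from the maps of these states to the $k$ actions that use each action at most $\nu$ times. In state $s$, action $h(s)$ has a Bernoulli reward with mean $1/2+g$, where $g=\frac18\sqrt{kM/T}\le\frac18$. All other actions have mean $1/2$.

Fix a state $s$ and condition on the values of $h$ at the other $M-1$ states. At most $(M-1)/\nu<k/2$ actions have been used $\nu$ times. So $h(s)$ is uniform on a set $\mathcal F$ with $|\mathcal F|>k/2$, and in particular $|\mathcal F|\ge2$.

Let $\mathbb P_a$ be the law of the game when $h(s)=a$. Let $\mathbb P_0$ be its law when all actions have mean $1/2$ in state $s$. Put $\omega_a=\frac1T\sum_{t\le T}\pi_t(a|s)\in[0,1]$. The divergence between Bernoulli variables with means $1/2$ and $1/2+g$ is at most $4g^2$, so the chain rule gives
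$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4g^2(T/M)\,\mathbb E_0\omega_a.$$
By Pinsker's inequality, Jensen's inequality and $\sum_a\omega_a=1$,
$$\frac1{|\mathcal F|}\sum_{a\in\mathcal F}\mathbb E_a\omega_a\le\frac1{|\mathcal F|}+g\sqrt{\frac{2T}{M|\mathcal F|}}\le\frac12+\frac14.$$
Each state therefore contributes at least $gT/(4M)$ to the expected regret. Some $h$ in the family has expected regret at least $gT/4=\sqrt{kMT}/32$.

**Choice of parameters.** If $Q=j\sqrt{n_j}$ for some $j\ge2$, take $k=j$, $\nu=n_j$ and $M=\lceil jn_j/2\rceil$. If $Q=\sqrt{Kr}$, take $k=K$, $\nu=1$ and $M=\lceil r/2\rceil$. In both cases $M\le N$ and $Q^2/2\le kM\le Q^2\le T$. The regret is thus at least $Q\sqrt T/(32\sqrt2)\ge Q\sqrt T/46$.

In the first case $h$ uses at most $j$ actions, each at most $n_j$ times. In the second it uses at most $r$ actions, once each. Either way, $h$ extends to all $N$ states with exactly the prescribed profile. Define the rewards in the added states by the same rule. These states have probability zero, so the game is unchanged, and the extension is $h^*$.

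**Comparison of $Q$ and $\Phi$.** For $j\ge2$ we have $1\le n_j\le N/2$, so
$$n_j\ln2\le n_j\ln(N/n_j)\le n_j\ln N.$$
Also $n_1\ln(N/n_1)\le N-n_1=\sum_{j\ge2}n_j$, and $r/2\le r_{h^*}\le2r$. Since $\sum_{j=2}^r\sqrt{n_j}\le Q\sum_{j=2}^r1/j\le Q\ln N$,
$$\Phi(h^*)\le(1+\sqrt{\ln N})\,Q\ln N+\sqrt2\,Q\le C(\ln2N)^{3/2}Q.$$
Conversely, $j\sqrt{n_j}\le2\sum_{i=2}^j\sqrt{n_i}\le3\Phi(h^*)$ for $j\ge2$, and $\sqrt{Kr}\le\sqrt2\,\Phi(h^*)$. ∎
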